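# Conditions for global coexistence and limit cycles in the public goods game with switching between punishment and exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Chen, and Perc introduced a strategy that punishes defectors below a threshold $T$ and excludes them otherwise. For groups of five they found numerically that intermediate thresholds support a stable coexistence of cooperators, defectors, and switching players. We analyze their replicator equations for every group size $N\ge3$ and every threshold $1\le T\le N-1$, under both peer and pool switching. Outside explicit borderline cases, we give a necessary and sufficient condition for permanent coexistence. Under two explicit inequalities, we prove that all interior orbits converge to one equilibrium, and we decide when it contains all three strategies. This determines the outcome of pool switching whenever pool punishers alone can be invaded by defectors. We also show that an intermediate threshold need not stabilize the population: for every $2\le T\le N-1$, both strategies produce attracting limit cycles at suitable parameter values. At the original parameter values, coexistence is globally stable under pool switching, but not under peer switching.

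**Institutions often fine a few offenders and shut them out once they become numerous. Simulations suggest that this rule lets contributors survive alongside free-riders. A simulation cannot tell us, however, whether the same holds in groups of other sizes, or whether the population recovers from a large disturbance. We show that both questions can be studied through two polynomials, which compare payoffs in a population without plain cooperators. Depending on fines and costs, the same rule can lead to a single resting state, to lasting oscillations, or to swings that bring each strategy ever closer to extinction.**

## I. Introduction

Contributing to a public good benefits the group at a cost to the contributor. Sanctions can discourage free-riding, but they are costly too, and they can be exploited by those who contribute without sanctioning [1]. Sasaki and Uchida [2] showed that social exclusion can overcome this difficulty, since expelling a defector raises the share of everyone who remains.

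Liu, Wang, Chen, and Perc [3] combined punishment and exclusion in a switching strategy. Their main finding is that an intermediate threshold leads to stable coexistence, whether sanctions are imposed by peers or through a pool. This finding rests on phase portraits for $N=5$. Their theorems concern only the endpoints $T=N$ (pure punishment) and $T=0$ (pure exclusion), where no switching takes place. The limit cycle they report also belongs to $T=0$.

Related models have since been studied. Liu, Xiao, Chen, and Szolnoki [4] examined oscillations under exclusion in repeated interactions. Li et al. [5] obtained local stability conditions and numerical bifurcation diagrams for a three-strategy game with a protection quorum. We know of no earlier proof of uniqueness or global stability of coexistence, or of a limit cycle, at an intermediate threshold of the model in [3].

In this paper we prove such results for arbitrary group size. Our main result, Theorem 2, gives sufficient conditions for global stability. It rests on an exact formula for the divergence of the vector field and on an inequality for its Jacobian determinant.

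Several of our tools are borrowed. Ratio coordinates were used for public goods games by Hauert et al. [6] and in [3]. We count zeros through Bernstein coefficients, following Peña, Lehmann, and Nöldeke [7], and we use standard persistence theory [8–10]. Our exclusion of periodic orbits is in the spirit of geometric criteria for predator–prey systems [11]. Our construction of two cycles follows the plan of Hofbauer and So [12].

## II. Model and Method

### A. Public goods game

Groups of $N\ge3$ players are sampled from an infinite well-mixed population. Cooperators ($C$) and switching players ($I$) contribute $c>0$, and defectors ($D$) contribute nothing. Contributions are multiplied by $r\in(1,N)$. We write
$$n=N-1,\qquad a=\frac{rc}{N},\qquad \sigma=c-a,$$
so that $rc-c=an-\sigma$. Choosing $(r,c)$ is equivalent to choosing $a>0$ and $0<\sigma<an$.

### B. Switching strategies

Fix a threshold $1\le T\le n$ and a fine $\beta>0$. (The pool fine is called $B$ in [3].) A switching player with $k$ defecting co-players pays
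$$\kappa_k=\begin{cases}\tau+\gamma k,&k<T\\ \tau+c_Ek,&k\ge T\end{cases}\quad\text{(peer)},\qquad \kappa_k=\begin{cases}\tau+G,&k<T\\ \tau+\delta,&k\ge T\end{cases}\quad\text{(pool)}.$$
The monitoring cost $\tau$ and the sanctioning costs $\gamma,c_E,G,\delta$ are positive. We speak of *equal costs* when $\gamma=c_E$ or $G=\delta$, respectively.

With $k$ defectors and $j$ switching players among the co-players, the payoffs are
$$(\pi_C,\pi_D)=\begin{cases}(rc-c,\ 0),&k\ge T,\ j\ge1,\\ (a(N-k)-c,\ a(n-k)-\beta j),&\text{otherwise},\end{cases}$$
$$\pi_I=\begin{cases}rc-c-\kappa_k,&k\ge T,\\ a(N-k)-c-\kappa_k,&k<T.\end{cases}$$
These are the payoffs of [3]. In particular, every focal player compares $T$ with the number of defectors among its co-players.

### C. Replicator dynamics

Let $x,y,z$ be the frequencies of $C,D,I$, and let $P_C,P_D,P_I$ be their expected payoffs, with population mean $\bar P$. We study
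$$\dot x=x(P_C-\bar P),\qquad \dot y=y(P_D-\bar P),\qquad \dot z=z(P_I-\bar P).\tag{1}$$
The system is *permanent* if there is $\varepsilon>0$ such that $\liminf_{t\to\infty}\min(x,y,z)\ge\varepsilon$ on every interior orbit. An equilibrium is *globally stable* if it is asymptotically stable and attracts every interior orbit.

With $w_k=\binom nk y^k(1-y)^{n-k}$, put
$$q=\sum_{k\ge T}w_k,\qquad L=\sum_{k<T}(n-k)w_k,\qquad K=\sum_{k=0}^n\kappa_kw_k .$$
Our conditions involve the polynomials
$$\Phi(y)=\beta L+anq-K-\sigma,\qquad \Gamma(y)=\beta L+an(q-y^n)-\sigma.\tag{2}$$
On the edge $DI$ they equal $P_I-P_D$ and $P_C-P_D$, respectively. Note that
$$\Phi(0)=n\beta-\kappa_0-\sigma,\qquad \Phi(1)=rc-c-\kappa_n .$$

If $\Phi(1)<0$, full defection is a sink and the system is not permanent. If $\Phi(1)>0$, the equation $K(y)=any^n$ has a unique root $\hat y\in(0,1)$, by Lemma 1 below.

## III. Results

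### A. Evolutionary dynamics common to both switching strategies

We first determine when all three strategies persist. The proof is in Appendix B.

**Theorem 1.** *Let $\Phi(1)>0$.*

*(a) If $\Phi>0$ on $[\hat y,1]$, and either $\Phi(0)<\Phi(1)$ or $\min_{[0,1]}\Phi<0$, the system is permanent.*

*(b) If $\Phi$ is negative somewhere on $[\hat y,1]$, there is a sink on the edge $DI$.*

*(c) If $\min_{[0,1]}\Phi>0$ and $\Phi(0)>\Phi(1)$, the heteroclinic cycle $C\to D\to I\to C$ attracts all nearby orbits.*

*Outside the borderline cases $\Phi(\hat y)=0$, $\min_{[0,1]}\Phi=0$, and $\Phi(0)=\Phi(1)$, the condition in (a) is necessary and sufficient for permanence.*

Our main result identifies the limit of every interior orbit. It is proved in Appendix C.

**Theorem 2.** *Let $N\ge3$ and $1\le T\le N-1$. For either switching strategy, suppose that*
$$\max\{0,\Phi(0),\Phi(\hat y)\}<\Phi(1),\tag{H1}$$
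$$\Phi(0)\le\max\Big\{0,\ \min_{[0,\hat y]}\Gamma\Big\}.\tag{H2}$$

*(a) If $\Phi(\hat y)>0$, there is exactly one interior equilibrium, and it is hyperbolic and globally stable.*

*(b) If $\Phi(\hat y)\le0$, every interior orbit converges to the unique equilibrium on the open edge $DI$.*

In particular, coexistence is globally stable whenever
$$\Phi(0)\le0<\Phi(\hat y)<\Phi(1).\tag{3}$$
For every $N$ and $T$, and for both strategies, (3) holds on a nonempty open set of parameters. To see this, fix $a$, take $\tau=an/2$ and $\beta=a/4$, and let $\sigma$ and the sanctioning costs tend to zero. In the limit, $\Phi(0)=-an/4$, $\Phi(1)=an/2$, and $\hat y^n=1/2$. The value $\Phi(\hat y)=\beta L+an(q-\frac12)$ lies in $(0,an/2)$, because $q\ge\hat y^n$ and $0<L\le n(1-q)$.

The next theorem extends the observation in [3] that lowering the threshold weakens defectors (Appendix C.3).

**Theorem 3.** *Assume $\Phi(1)>0$, equal costs, and $\beta(n-T)\le an$. Then there is at most one interior equilibrium. If the thresholds $T<T'\le n$ both give one, the frequency of defectors is strictly smaller at $T$.*

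When sanctions are cheap, however, coexistence can lose its stability (Appendix D.1).

**Theorem 4.** *Let $2\le T\le N-1$ and $n\beta>\sigma$. For either strategy, if the monitoring and sanctioning costs are small enough, interior equilibria exist and all of them are unstable. If moreover the costs are equal and $\sigma/(N-T)\le\beta<a$, there is an asymptotically stable limit cycle.*

The values $N=5$, $r=3$, $c=1$, $\beta=0.4$ used in [3] satisfy these inequalities for $T=2,3,4$. Lowering the costs alone therefore creates a limit cycle there.

### B. Evolutionary dynamics with peer-based switching

Peer switching can generate oscillations even when the fine is weak (Appendix D.2).

**Theorem 5.** *Consider peer switching.*

*(a) For every $1\le T\le N-2$, there is a nonempty open set of parameters with $n\beta<\sigma$ and $\Phi(1)>0$ on which an asymptotically stable limit cycle exists.*

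*(b) Let $N=5$, $r=3$, $c=1$, $\beta=\gamma=c_E=0.4$, and $\tau=0.1$. For $T=1,2,3$, the boundary cycle attracts an open set of interior orbits.*

Part (a) shows that the condition $\Phi(\hat y)<\Phi(1)$ cannot be dropped from Theorem 2. Part (b) shows that the coexistence in Fig. 1(c)–(e) of [3] is at most locally stable.

### C. Evolutionary dynamics with pool-based switching

For pool switching with weak fines, the outcome is determined for every exclusion cost (Appendix D.3).

**Theorem 6.** *Consider pool switching.*

*(a) Let $n\beta<\sigma+G+\tau$. If $\delta+\tau\ge rc-c$, all interior orbits converge to $D$. Otherwise, the conclusions of Theorem 2 hold.*

*(b) Let $N=5$, $r=3$, $c=1$, $\beta=G=\delta=0.4$, and $\tau=0.1$. For each $T=1,2,3,4$, there is a globally stable interior equilibrium.*

*(c) For every $N\ge3$ and $T=N-1$, there are parameters for which the system is permanent and its unique interior equilibrium is a sink surrounded by at least two periodic orbits.*

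Part (a) and Theorem 4 give a sharp bound on the fine. For $2\le T\le N-1$, some choice of costs produces an unstable interior equilibrium if and only if
$$(N-1)\beta>c-rc/N.$$
Part (b) proves, globally, the behavior shown in Fig. 3(b)–(e) of [3]. Part (c) shows that permanence and local stability together do not imply global stability.

## IV. Discussion

We have given conditions, valid for all group sizes and intermediate thresholds, under which the coexistence observed in [3] is unique and reached from every mixed population. Formula (A7) explains why conditions are needed. Exclusion becomes more likely as defectors spread, and this damps oscillations. The expected fine falls as defectors spread, and this amplifies them, as does any cost that grows with the number of defectors. For $T\ge2$, cheap sanctions make defectors so rare at equilibrium that exclusion is seldom triggered, and amplification prevails.

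The two strategies also differ near the boundary. With equal costs, a boundary cycle attracts under pool switching when $\beta>a$. Under peer switching it already attracts when $\beta+c_E>a$. The parameters of [3] lie between these bounds, which accounts for the contrast between Theorems 5(b) and 6(b).

Some questions remain. The hypotheses of Theorem 2 are only sufficient, and we do not bound the number of limit cycles. We have not settled all the borderline cases of Theorem 1. The endpoints $T=0$ and $T=N$ lie outside our scope, and no result about them is used.

## Appendix A

### A.1 Payoff differences

Put $u=x/(x+z)$, $v=1-u$, and $m=n-T$, and define
$$s_k=w_ku^{n-k}=\binom nky^kx^{n-k},\qquad S=\sum_{k\ge T}s_k,\qquad A=a\sum_{k\ge T}ks_k .$$
Thus $s_k$ is the probability of meeting $k$ defectors and no switching player. Averaging the payoffs gives
$$f:=P_I-P_C=A-K,\qquad g:=P_D-P_C=\sigma-an(q-S)-\beta vL.\tag{A1}$$
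In the coordinates $\eta=\log\frac y{1-y}$ and $\zeta=\log\frac vu$, system (1) becomes
$$\dot\eta=g-vf,\qquad \dot\zeta=f.\tag{A2}$$
Unless stated otherwise, the independent variables are $(y,u)$.

A nonzero polynomial $\sum b_kw_k$ has at most as many zeros in $(0,1)$, counted with multiplicity, as the sequence $(b_k)$ has sign changes [7]. We call the $b_k$ its *coefficients*. Those of $\Phi$ satisfy
$$\begin{aligned}\varphi_k&=\beta(n-k)-\kappa_k-\sigma\le\Phi(0)&&(k<T),\\ \varphi_k&=an-\kappa_k-\sigma\ge\Phi(1)&&(k\ge T).\end{aligned}\tag{A3}$$

**Lemma 1.** *Let $\Phi(1)>0$. For each $u\in[0,1]$, the function $f(\cdot,u)$ has exactly one zero $Y(u)\in(0,1)$. This zero is simple, $f$ has the sign of $y-Y(u)$, and $Y(u)\le Y(0)=\hat y$.*

*Proof.* The coefficients of $f$ are $-\kappa_k<0$ for $k<T$, and $k(au^{n-k}-\kappa_k/k)$ for $k\ge T$. The bracket increases with $k$ and is positive at $k=n$. Hence there is one sign change, and $f(0,u)<0<f(1,u)$. Finally, $f$ is nondecreasing in $u$, and $f(y,0)=any^n-K$. ∎

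Since $\Gamma-\Phi=-f(y,0)$, we have $\Gamma\ge\Phi$ on $[0,\hat y]$, with equality at $\hat y$.

**Lemma 2.** *Every interior equilibrium has $\Phi(y)>0$. If $\Phi(1)>0$, every interior point with $y\le\hat y$ and $\dot y\le0$ has $\Gamma(y)>0$.*

*Proof.* The first claim follows from $f-g=\Phi-u\beta L-(anS-A)<\Phi$. For the second, write
$$g-vf=\sigma-\beta vL+vK-a\sum_{k\ge T}w_k\big[n-(n-vk)u^{n-k}\big].\tag{A4}$$
The bracket is at most $n$ for $k<n$ and equals $vn$ for $k=n$. Thus, for $y\le\hat y$,
$$g-vf\ge u\beta L-u\Gamma-v\Phi>-\Gamma.\qquad∎$$

### A.2 The divergence

We have $(n-k)ys_k=(k+1)xs_{k+1}$ and $yq'=Tw_T$. Telescoping gives
$$\sum_{k\ge T}[kx-(n-k)y]s_k=Txs_T=xy\,q'u^m.\tag{A5}$$
Define
$$\Theta(y,u)=\Phi(y)+an\,h(u)\,q(y),\qquad h(u)=u+u^2+\dots+u^m,\tag{A6}$$
with $h=0$ if $m=0$.

**Lemma 3.** *The divergence of (A2) is*
$$\Delta=-v\,y(1-y)\,\partial_y\Theta=-v\,\partial_\eta\Theta.\tag{A7}$$

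*Proof.* We have $\Delta=y(1-y)\partial_y(g-vf)-uv\,\partial_uA$. Also $y(1-y)\partial_ys_k=(k-ny)s_k$ and $u\partial_us_k=(n-k)s_k$. By (A4) and (A5), the terms containing $s_k$ contribute
$$a\sum_{k\ge T}\big[(n-vk)(k-ny)-vk(n-k)\big]s_k=an\sum_{k\ge T}[kx-(n-k)y]s_k=an\,y(1-y)q'u^{m+1}.$$
The other terms contribute $y(1-y)(-anq'-\beta vL'+vK')$. Now use $1-u^{m+1}=v(1+h)$. ∎

**Lemma 4.** *Let $0<y_0<1$, $0\le u\le1$, and $\Theta(0,u)\le\Theta(y_0,u)<\Theta(1,u)$. Then $\Theta(y,u)-\Theta(y_0,u)$ has the sign of $y-y_0$ on $(0,1)$, and $\partial_y\Theta(y_0,u)>0$.*

*Proof.* By (A3), the coefficients of this difference are nonpositive for $k<T$ and positive for $k\ge T$. Hence $y_0$ is its only zero in $(0,1)$, and it is simple. ∎

## Appendix B

### B.1 Boundary equilibria

The flow runs from $I$ to $C$ and from $C$ to $D$. On the edge $DI$ it is $\dot y=-y(1-y)\Phi(y)$. By (A1), the growth rates of absent strategies are as follows.

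| Equilibrium | Growth rates |
|---|---|
| $C$ | $\sigma$ for $D$, and $-\kappa_0$ for $I$ |
| $D$ | $-\sigma$ for $C$, and $\Phi(1)$ for $I$ |
| $I$ | $\kappa_0$ for $C$, and $-\Phi(0)$ for $D$ |
| Zero $y\in(0,1)$ of $\Phi$ on $DI$ | $-f(y,0)$ for $C$ |

We use three standard facts. They apply because every boundary orbit converges to an equilibrium.

**(F1)** Let $p_C,p_D,p_I>0$ and $\psi=\sum_ip_i(P_i-\bar P)$. If $\psi>0$ at all boundary equilibria, the system is permanent. If $\psi<0$ at all of them, the boundary attracts all nearby orbits [8, Sec. 12.2].

**(F2)** Suppose the boundary equilibria are hyperbolic, each has a positive growth rate for some absent strategy, and they form no cycle within the boundary. Then the system is permanent [9,10].

**(F3)** Suppose there is no interior equilibrium, and the boundary equilibria are finite in number and form no cycle. Then each interior orbit converges to a boundary equilibrium that has no positive growth rate.

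To see (F3), note that an interior limit point would force the orbit to cross a transversal twice. This produces a positively or negatively invariant disc, and hence an interior equilibrium. The limit set therefore lies in the boundary. It is internally chain transitive, so it is a single equilibrium. A strategy with positive growth rate there could not tend to zero.

### B.2 Proof of Theorem 1

By (A3), $\Phi$ has at most two zeros in $(0,1)$, counted with multiplicity, because $\varphi_k$ decreases for $k<T$ and is positive for $k\ge T$. With $p_I=\sigma$, the values of $\psi$ at $C$, $D$, and $I$ are
$$\sigma(p_D-\kappa_0),\qquad \sigma(\Phi(1)-p_C),\qquad p_C\kappa_0-p_D\Phi(0).$$

(a) All zeros of $\Phi$ lie below $\hat y$, so $C$ invades every equilibrium on the open edge $DI$. If $\Phi(0)<\Phi(1)$, choose $\max\{0,\Phi(0)\}<p_C<\Phi(1)$ and take $p_D$ slightly above $\kappa_0$. Then (F1) applies.

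Otherwise, $\Phi(0)>0$ and $\Phi$ has two simple zeros. They give hyperbolic equilibria $e_1,e_2$, listed by increasing $y$. The boundary connections are $e_1\to I\to C\to D\to e_2$ and $e_1\to e_2$, so (F2) applies.

(b) There is a simple zero $y_e>\hat y$ with $\Phi'(y_e)>0$. Both eigenvalues there are negative.

(c) Choose $\Phi(1)<p_C<\Phi(0)$, take $p_D$ slightly below $\kappa_0$, and apply (F1).

Finally, exclude the borderline cases and suppose that (b) does not apply. A zero in $(\hat y,1)$ would be double and would force $\min\Phi=0$. Hence $\Phi>0$ on $[\hat y,1]$, and either (a) or (c) applies. ∎

## Appendix C

### C.1 Uniqueness of the interior equilibrium

**Lemma 5.** *Let $\Phi(1)>0$. The Jacobian determinant at an interior equilibrium is positive in each of the following cases:*

*(i) the costs are equal and $\beta m\le an$;*

*(ii) $\Gamma(y)\ge\Phi(0)$ at that equilibrium.*

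*If the determinant is positive at all interior equilibria, there is at most one.*

*Proof.* By (A2), the determinant is a positive multiple of $g_yf_v-g_vf_y$, computed in the variables $(y,v)$. Along the graph $y=Y(u)$, where $f_y>0$, it therefore has the sign of $-dg/dv$. A function with negative derivative at every zero has at most one zero. This proves the last claim.

For the rest of the proof, regard $f$ and $g$ as functions of $(y,z)$. Since $z=v(1-y)$, the determinant has the sign of $J=f_zg_y-f_yg_z$. Regard $S$ as a polynomial in $(x,y)$, and put
$$U=S_x=\frac1x\sum_{k\ge T}(n-k)s_k,\qquad V=yS_{xy}=\frac1x\sum_{k\ge T}k(n-k)s_k,\qquad p=\frac L{n(1-y)}.$$
Then $TU\le V\le nU$. The number $p$ is the probability that a binomial variable with parameters $(n-1,y)$ is below $T$, so $n(1-y)p'=-mq'$.

We have $A=ayS_y$ and $vL=nzp$. By (A5), $S_y-S_x=q'u^m$, which is a constant multiple of $y^{T-1}x^m$. It follows that
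$$f_y=A/y+a(T-1)q'u^m-K',\qquad f_z=-aV,$$
$$g_y=-q'[an(1-u^m)-\beta mv],\qquad g_z=-n(aU+\beta p).\tag{C1}$$

In case (i), $K$ is affine, so $A=K$ gives $f_y\ge\kappa_0/y>0$. Also $g_y\le0$, $f_z\le0$, and $g_z<0$. Hence $J>0$.

For case (ii), set
$$M=\sum_{k\ge T}kw_k,\qquad E=q-y^n,\qquad \rho=\frac A{aM}\in[u^m,1],\qquad d=\rho-u^m,$$
$$H=(T-1)npd+mvV.$$

*Step 1: a lower bound for $J$.* For nonnegative $b_k$, the logarithmic derivative of $\sum b_kw_k$ is $(\bar k-ny)/(y(1-y))$, where $\bar k$ is the mean of $k$ under the weights $b_kw_k$. The logarithmic derivatives of $q$ and of $\sum_{k<T}kw_k$ (when nonzero) are therefore at most $M'/M$.

Thus $K'\le(K-\kappa_0)M'/M$ for peer switching, while $K'=(K-\kappa_0)q'/q$ for pool switching. In both cases,
$$K'\le KM'/M-\kappa_0q'/q .$$
Using $M'=M/y+(T-1)q'$ and $K=A=a\rho M$, we obtain $f_y\ge q'[\kappa_0/q-a(T-1)d]$. Since $V\ge TU$, we also have $V(1-u^m)-(T-1)dU\ge V(1-\rho)$. Hence
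$$\frac J{q'}\ge\frac{n\kappa_0}q(aU+\beta p)+a^2nV(1-\rho)-a\beta H.\tag{C2}$$
If $T=n$, then $H=0$ and we are done. Assume from now on that $T<n$.

*Step 2: $EH\le(n-L)V(1-\rho)$.* Let $M_1=\sum_{T\le k<n}kw_k$, so that $M_1\ge TE$. We have $M(1-\rho)\ge vM_1$ and
$$Md=\sum_{k>T}ks_k(1-u^{k-T})\le v\sum_{k>T}k(k-1)s_k=vyV.$$
These inequalities give
$$(T-1)dE\le yV(1-\rho).\tag{C3}$$

Let $V_1$ be the value of $V$ at $u=1$, with the same $y$. Then
$$V_1=(1-y)V_1+yV_1=\sum_{k\ge T}k(n-k)w_k+\sum_{k>T}k(k-1)w_k\ge mM.$$
Also $n(1-p)(1-y)=\sum_{k\ge T}(n-k)w_k$. Apply Chebyshev's sum inequality to the oppositely ordered sequences $k$ and $n-k$, with weights $w_k$ on $T\le k<n$. It gives $n(1-p)M_1\ge EV_1\ge mEM$, and so
$$mvE\le n(1-p)(1-\rho).\tag{C4}$$
Multiply (C3) by $np$ and (C4) by $V$, and add. The claim follows from $n-L=n(1-p+yp)$.

*Step 3: $H\le n^2(U+pE/q)$.* Since $V\le nU$, it suffices to show that $pd\le U+pE/q$.

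If $Tw_T\ge nw_n$, then $M\le nq$ gives
$$d\le1-Tw_T/M\le1-w_n/q=E/q.$$
If $Tw_T<nw_n$, unimodality of the sequence $kw_k$ gives $kw_k<nw_n$ for all $k\le T$. Then
$$pd\le p=\frac1{ny}\sum_{k=1}^Tkw_k\le ny^{n-1}\le U.$$

*Step 4: conclusion.* Put $\beta_1=anE/(n-L)$. By (C2) and Step 2,
$$\frac J{q'}\ge\frac{n\kappa_0}q(aU+\beta p)-a(\beta-\beta_1)H.$$
This is positive if $\beta\le\beta_1$. Suppose that $\beta>\beta_1$. The hypothesis $\Gamma(y)\ge\Phi(0)$ says precisely that $\kappa_0\ge(\beta-\beta_1)(n-L)$. Since $n-L\ge nq$ and $\beta(n-L)>anE$, the first term exceeds $a(\beta-\beta_1)n^2(U+pE/q)$. Step 3 now gives $J>0$. ∎

### C.2 Proof of Theorem 2

*Step 1: comparison along the nullcline.* We claim that Lemma 4 applies at $y_0=Y(u)$ whenever $\Gamma(y_0)>0$.

Under this assumption, (H2) gives $\Gamma(y_0)\ge\Phi(0)$. At $(y_0,u)$ we have $K=A\le any_0^n+anhq$. Hence
$$\Theta(y_0,u)\ge\Gamma(y_0)\ge\Phi(0)=\Theta(0,u).$$

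The coefficients of $\Phi-\Phi(1)$ are negative for $k<T$ and nonnegative for $k\ge T$. By (H1), this polynomial is negative at $\hat y$, and therefore on all of $[0,\hat y]$. Thus
$$\Theta(1,u)-\Theta(y_0,u)=\Phi(1)-\Phi(y_0)+anh\,(1-q(y_0))>0,$$
which proves the claim.

*Step 2: interior equilibria.* An interior equilibrium has $y=Y(u)$, and $\Gamma(y)>0$ by Lemma 2. Its trace is negative by Step 1 and Lemmas 3 and 4. Its determinant is positive by Lemma 5(ii). So there is at most one, and it is a hyperbolic sink.

*Step 3: periodic orbits.* Suppose a periodic orbit encloses a region $\Omega$. At its points with $f=0$ we have $\dot f=\dot y\,\partial_yf\ne0$, so there are finitely many such points.

Consider a level $u$ met by the orbit and containing none of these points. The segments $y<Y(u)$ and $y>Y(u)$ at this level are transversals, crossed in opposite directions. A planar periodic orbit meets a transversal at most once. The slice of $\Omega$ is therefore an interval with endpoints $y_-<Y(u)<y_+$.

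On its way from $y_+$ to $y_-$, the orbit passes a point with $y=Y(u)$ and $\dot y\le0$. Lemma 2 gives $\Gamma(Y(u))>0$. Step 1 and Lemma 4 then give $\Theta(y_+,u)>\Theta(y_-,u)$. By (A7),
$$\iint_\Omega\Delta\,d\eta\,d\zeta=-\int v\,\big[\Theta(y_+,u)-\Theta(y_-,u)\big]\,d\zeta<0.$$
The vector field is tangent to $\partial\Omega$, so this integral must vanish. Hence there is no periodic orbit.

*Step 4: convergence.* Suppose $\Phi(\hat y)>0$. Since $\Gamma(\hat y)=\Phi(\hat y)$, the hypotheses give $\Phi(0)\le\Phi(\hat y)<\Phi(1)$. Lemma 4 with $u=0$ shows that $\Phi>0$ on $[\hat y,1]$, so the system is permanent by Theorem 1(a). By the Poincaré–Bendixson theorem and Step 3, the limit set of every interior orbit contains an interior equilibrium. This is the unique sink of Step 2, so the orbit converges to it.

Suppose instead that $\Phi(\hat y)\le0$. Then (H2) gives $\Phi(0)\le0$. By (A3), $\Phi$ has a single zero $y_e$ in $(0,1)$, it is negative on $(0,y_e)$, and $y_e\ge\hat y$. Lemmas 1 and 2 exclude interior equilibria. The edge equilibrium attracts along the edge from both sides, and every vertex can be invaded. Thus (F3) completes the proof. ∎

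### C.3 Proof of Theorem 3

Uniqueness follows from Lemma 5(i). Let $f$ and $g$ refer to the threshold $T$, in the variables $(y,z)$. Formulas (C1) hold at every interior point. They show that $f/y$ increases in $y$ and does not increase in $z$. They also show that $g$ does not increase in $y$ and decreases in $z$.

Raising the threshold to $T'$ strictly lowers $f$, and it changes $g$ by
$$\sum_{T\le k<T'}w_k\big[an(1-u^{n-k})-\beta v(n-k)\big]\ge0.$$
Let $(y,z)$ and $(y',z')$ be the equilibria for $T$ and $T'$. Then $f(y',z')>0$ and $g(y',z')\le0$.

Suppose $y'\le y$. If $z'\ge z$, monotonicity gives $f(y',z')\le0$. If $z'<z$, it gives $g(y',z')>0$. Both are contradictions. ∎

## Appendix D

### D.1 Limit cycles

**Lemma 6.** *If (1) is permanent and its only interior equilibrium is a source, it has an asymptotically stable limit cycle.*

*Proof.* By the Poincaré–Bendixson theorem, every nonconstant interior orbit approaches a periodic orbit. The periodic orbits are nested around the source, and their union is compact.

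Return maps are analytic, so the union of the nonisolated periodic orbits is both open and closed in the punctured interior. It is therefore empty, and there are finitely many periodic orbits. The innermost attracts from inside and the outermost from outside. Counting outward, the first that attracts from outside attracts from both sides. ∎

*Proof of Theorem 4.* As the costs tend to zero, $K$ and $K'$ tend to zero uniformly, and $\hat y\to0$. Along $y=Y(u)$, the function $g$ equals $\sigma>0$ at $u=1$. At $u=0$ it equals $-\Gamma(\hat y)$, which tends to $\sigma-n\beta<0$. Hence an interior equilibrium exists.

Since $T\ge2$, we have $q'(0)=0$ and $L'(0)=-n$. Thus $\partial_y\Theta\to-n\beta$, uniformly for $y\le\hat y$ and $u\in[0,1]$. By (A7), every interior equilibrium has positive trace.

Under the additional assumptions, the coefficients of $\beta L+anq-\sigma$ are nonnegative, and the first and last are positive. So $\Phi>0$ on $[0,1]$ for small costs, and $\beta<a$ gives $\Phi(0)<\Phi(1)$. Apply Theorem 1(a) and Lemmas 5(i) and 6. ∎

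### D.2 Peer switching

*Proof of Theorem 5.* (a) Take $a=1$, $\gamma=c_E=1/4$, and $\beta=\varepsilon/2$. Define $\sigma$ and $\tau$ by requiring $f=g=0$ at $y=1-\varepsilon$, $u=1/2$.

Since $T\le n-1$, both $L$ and $1-q$ vanish to at least second order at $y=1$. At the chosen point, up to $O(\varepsilon^2)$,
$$\sigma=\frac{n^2\varepsilon}2,\qquad A=n-\frac{n(n+1)\varepsilon}2,\qquad \Phi(1)=n-\sigma-A-\frac{n\varepsilon}4=\frac{n\varepsilon}4 .$$
Also $\tau\to3n/4$. For small $\varepsilon$, the parameters are admissible, $n\beta<\sigma$, and $\Phi(0)<0<\Phi(1)$.

By Lemmas 2 and 5(ii), the interior equilibrium is unique and has positive determinant. At this equilibrium $\partial_y\Theta=-n/4+O(\varepsilon)$, so it is a source.

By (A3), $\Phi$ has a single zero in $(0,1)$. Lemmas 1 and 2 place it below $\hat y$, so the system is permanent by Theorem 1(a). All these properties persist under small changes of the parameters, and Lemma 6 applies.

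(b) For $T=3$, the coefficients of $\Phi$ are $(1.1,\,0.3,\,-0.5,\,0.7,\,0.3)$. For $T=1,2$, they are at least as large, with the same first and last entries. With $t=y/(1-y)$,
$$(1-y)^{-4}\Phi\ge1.1+t(1.2-3t+2.8t^2)+0.3t^4>0,$$
because the quadratic has negative discriminant. Since $\Phi(0)=1.1>0.3=\Phi(1)$, Theorem 1(c) applies. ∎

### D.3 Pool switching

Here $\varphi_k=\Phi(1)$ for all $k\ge T$. Hence (H1) reduces to $\max\{0,\Phi(0)\}<\Phi(1)$. For $T=n$ and equal costs, (A2) becomes
$$\dot\eta=\sigma-vW(y),\qquad \dot\zeta=f(y)=any^n-\kappa_0,\tag{D1}$$
where $W=\beta n(1-y)+f=\Phi+\sigma$.

*Proof of Theorem 6.* (a) The hypothesis says that $\Phi(0)<0$. If $\Phi(1)>0$, both (H1) and (H2) hold. If $\Phi(1)\le0$, then $\Phi<0$ on $[0,1)$. Lemma 2 excludes interior equilibria, and (F3) gives convergence to $D$.

(b) We have $\Phi(0)=0.7$, $\Phi(1)=1.5$, and $\hat y^4=5/24$, so $2/3<\hat y<0.7$.

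For $T\le3$, the coefficients of $\Gamma-0.7$ are at least $(0.5,\,0.1,\,-0.3,\,1.3,\,-1.1)$. For $y\le\hat y$, we have $t=y/(1-y)<3$, and so
$$(1-y)^{-4}(\Gamma-0.7)\ge0.5+0.4t-1.8t^2+5.2t^3-1.1t^4\ge0.5-1.8t^2(1-t)>0.$$
The last step uses $t^2(1-t)\le4/27$. Thus (H2) holds and $\Phi(\hat y)=\Gamma(\hat y)>0$, so Theorem 2(a) applies.

For $T=4$, we have $f=2.4y^4-0.5$ and $W=1.1-1.6y+2.4y^4$. The function $W$ is positive on $[0,2/3]$ and has positive derivative on $[2/3,1]$. Moreover, $W(\hat y)=1.6(1-\hat y)>\sigma$. By Theorem 1(a), (A7), and Lemma 5(i), the system is permanent and its unique interior equilibrium is a sink.

It remains to exclude periodic orbits. Substituting $v=(\sigma-\dot\eta)/W$ gives
$$\Delta=-\frac{\sigma y(1-y)W'}W+\frac d{dt}\log W,$$
$$\frac{\sigma f\,(W-W(0))}W=(\sigma-W(0)v)\,\dot\zeta-W(0)\frac fW\,\dot\eta .$$
The last expression is the time derivative of a function of $\zeta$ plus a function of $\eta$. Hence there is a smooth function $\ell$ with $\Delta+\dot\ell=-\sigma Q/W$, where
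$$Q=y(1-y)W'+2f\,(W-W(0))=0.32\,y^2\,(5+22.5y^2-54y^3+36y^6).$$

The last bracket is positive. For $y\le0.6$, we have $y^2(54y-22.5)<5$. On $[0.6,1]$, the bound $y^6\ge y^3-\frac14$ shows that the bracket is at least $22.5y^2-18y^3-4$, which is concave there and positive at both endpoints. Thus $e^\ell$ is a Dulac function, and the Poincaré–Bendixson theorem gives global stability.

(c) Put $y_0=2/5$, and choose equal costs with
$$\beta=any_0^{n-1},\qquad \kappa_0=any_0^n,\qquad 0<\sigma<\beta n(1-y_0).$$
Then $\beta<a$, and $W'=an^2(y^{n-1}-y_0^{n-1})$. Hence $\min W=W(y_0)>\sigma$ and $\Phi(0)<\Phi(1)$, so the system is permanent. Its unique interior equilibrium has $y=y_0$, zero trace, and positive determinant.

Multiply (D1) by $e^{\lambda\zeta}/W$. The divergence becomes
$$e^{\lambda\zeta}\frac fW(\lambda-\sigma R),\qquad R=\frac{y(1-y)W'}{fW}.$$
The function $R$ is analytic and positive near $y_0$, and
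$$\frac{R'}R(y_0)=\frac1{y_0}-\frac1{1-y_0}+\frac{n-2}{2y_0}-\frac{n-1}{2y_0}=\frac54-\frac53<0 .$$
With $\lambda=\sigma R(y_0)$, the divergence is positive near the equilibrium, except on the line $y=y_0$. Nearby orbits rotate around the equilibrium, and they can neither close up nor spiral inward. Hence they spiral outward.

Fix one outward turn, and close it by a transversal segment. The resulting Jordan curve has positively invariant exterior and negatively invariant interior. Such a curve persists when $\tau$ is increased slightly, and so does permanence. The equilibrium then has $y>y_0$, so it is a sink by (A7). The Poincaré–Bendixson theorem, applied backward inside the curve and forward outside it, gives two distinct periodic orbits. ∎
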